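# The Shannon limit of Ashkin-Teller neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fully connected Ashkin-Teller neural networks with any number of neuron types and any set of Hebbian multi-neuron couplings are studied for $\gamma N$ unbiased, linked random patterns on $N\to\infty$ sites. A retrieval state is required to be protected by an extensive free-energy barrier. Without assuming replica symmetry, it is proved that the supremum of the information content per coupling, over all such networks, coupling strengths and temperatures, is $\gamma C(1/\gamma)$. Here $C$ is the Shannon capacity of the binary-input Gaussian channel. This value tends to $1/(2\ln 2)\approx0.72$ bits at high load. For randomly chosen interactions of equal strength, in the limit of many neuron types, the boundary of the region of accurate retrieval is determined exactly at all temperatures. It shows no re-entrance.

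## 1. Introduction

The Ashkin-Teller neural network (ATNN) of Bollé and Kozłowski [1, 2] has two binary neurons at each site and applies the Hebb rule to each of them and to their product. In the replica-symmetric approximation, they found that linking the patterns in this way raises the critical capacity from the Hopfield value $0.138$ [3] to $0.1851$. The information content rises from $0.1213$ to $0.1576$ bits per coupling. They also found a negative entropy, so the approximation is not exact at low temperatures.

This leaves the question of how much can be gained by linking patterns. With $k$ neurons per site, any family of $n$ products of them can be given Hebbian couplings, and such a family is a linear code. When the network is exactly in a pattern, each site receives a codeword plus Gaussian crosstalk. This suggests a connection with Shannon's theory, but it does not give an upper bound. The crosstalk in a retrieval state is produced by that state, which has adapted itself to the disorder.

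Capacities of Potts networks have been calculated by replica and signal-to-noise methods [4, 5]. The number $1/(2\ln2)$ is known from similar calculations for very sparse patterns [6, 7]. The relation between spin glasses and codes goes back to Sourlas [8]. Codes have also been used to build memories for structured sets of patterns [9]. For the Hopfield model, rigorous energy barriers were obtained in [10, 11] and lower bounds on the retrieval error in [12]. Its free energy was recently identified by a Parisi formula [13], which has been solved numerically [14]. We know of no earlier determination of the optimum over linked networks.

The purpose of this paper is to find this optimum. Throughout, the patterns are independent and unbiased, the limit $N\to\infty$ is taken first, and retrieval states are those surrounded by an extensive free-energy barrier. We prove that at load $\gamma$ no network exceeds $\gamma C(1/\gamma)$ bits per coupling, and that random networks with many neuron types come arbitrarily close to this value.

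Section 2 describes the model. In Section 3 we show that the fixed-point equations of [1] survive replica-symmetry breaking, except that the response of a site to its field is left undetermined. Section 4.1 deduces the upper bound. Section 4.2 treats the loss of memory above the Shannon load. Section 4.3 gives the phase diagram of random networks and shows that the bound is sharp. Section 5 contains concluding remarks.

## 2. The model

Each of $N$ sites carries $k$ binary neurons. Its state $\sigma_i$ lies in the group $G=\{\pm1\}^k$, with unit $e$. A *network* consists of $n$ distinct non-empty sets $A_\nu\subset\{1,\dots,k\}$ and strengths $J_\nu>0$. We put $S_\nu(g)=\prod_{a\in A_\nu}g_a$. These characters are centred and orthonormal under the uniform law on $G$.

The patterns $\xi_i^\mu$, $\mu=1,\dots,p$, are independent and uniform on $G$. With $\psi^\mu_{i\nu}=S_\nu(\xi_i^\mu)$, the Hamiltonian is
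$$
H(\sigma)=-\frac12\sum_{\nu=1}^nJ_\nu\sum_{i\ne j}M^\nu_{ij}S_\nu(\sigma_i)S_\nu(\sigma_j),\qquad M^\nu_{ij}=\frac1N\sum_{\mu=1}^p\psi^\mu_{i\nu}\psi^\mu_{j\nu},\tag{1}
$$
and we set $M^\nu_{ii}=0$. The Hopfield model is the case $k=n=1$, and the ATNN of [1] is the case $k=2$, $n=3$. The network is kept fixed as $N\to\infty$, with $p/N\to\gamma\in(0,\infty)$. We call $\gamma$ the *load*. The capacity in the sense of [1] is $\alpha=\gamma k/n$.

Let $\pi_\sigma$ be the empirical law of the errors $\sigma_i\xi_i^1$. It belongs to the simplex $\mathcal P$ of probability laws on $G$ and determines all overlaps with the first pattern. For $X\subset\mathcal P$ and $T=1/\beta>0$, let
$$
f_N(X)=-\frac TN\ln\sum_{\sigma:\ \pi_\sigma\in X}e^{-\beta H(\sigma)} .
$$
At $T=0$, let $f_N(X)$ be the minimum of $H/N$ over the same configurations.

**Definition.** A compact set $K\subset\mathcal P$ is a *valley* if there are a relatively open set $U\supset K$ and $\varepsilon>0$ such that
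$$
\limsup_{N\to\infty}\ \mathbb P\big(f_N(K)+\varepsilon<f_N(U\setminus K)\big)>0.\tag{2}
$$
Its *information content*, in bits per coupling, is
$$
I(K)=\frac\gamma n\min_{\pi\in K}D(\pi),\qquad D(\pi)=k+\sum_g\pi(g)\log_2\pi(g).\tag{3}
$$

The definition covers strict local minima of the free energy as a function of the overlaps. It also covers the energy barriers of [10]. Nothing is assumed about the overlaps with other patterns.

The number $D(\pi)$ is the mutual information between a uniform element of $G$ and its product with an independent error of law $\pi$. In [1] the information of the separate neurons is added instead, which gives at most $D(\pi)$. Our upper bound and its sharpness hold for both conventions.

Below, $z,z_1,\dots,z_n$ are independent standard Gaussian variables. We replace $\sigma_i$ by $\sigma_i\xi_i^1$ and $\xi_i^\mu$ by $\xi_i^\mu\xi_i^1$. This preserves $H$, makes $\xi_i^1=e$, and leaves the other patterns independent and uniform.

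## 3. Mean-field theory without replica symmetry

A transition kernel $\mathsf P(g|u)$ from $\mathbb R^n$ to $G$ is called *covariant* if
$$
\mathsf P\big(gg'\,\big|\,(S_\nu(g')u_\nu)_\nu\big)=\mathsf P(g|u)\qquad\text{for all }g,g',u .
$$

**Theorem 1.** *Let $K$ be a valley of any network, at load $\gamma>0$ and temperature $T\ge0$. There are $\pi\in K$, numbers $r_\nu\ge0$ and a covariant kernel $\mathsf P$ with the following properties. Put*
$$
m_\nu=\sum_g\pi(g)S_\nu(g),\qquad u_\nu=m_\nu+\sqrt{\gamma r_\nu}\,z_\nu,\qquad F_\nu(u)=\sum_gS_\nu(g)\mathsf P(g|u).
$$
*Then $\pi(g)=\mathbb E\,\mathsf P(g|u)$. Whenever $m_\nu\neq0$, one has $r_\nu>0$ and*
$$
r_\nu=\frac{q_\nu}{(1-\chi_\nu)^2},\qquad q_\nu=\mathbb EF_\nu(u)^2,\qquad \chi_\nu=\frac{\mathbb E[z_\nu F_\nu(u)]}{\sqrt{\gamma r_\nu}}\in[0,1).\tag{4}
$$

For $\mathsf P(g|u)\propto\exp(\beta\sum_\nu J_\nu S_\nu(g)u_\nu)$, these are the replica-symmetric equations of [1] for simple Mattis states. Equations with a general response function appear in the heuristic analysis of analogue networks [15]. Related equations hold for ancestor states in spin glasses [16].

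The proof occupies the rest of this section. Here $\mu$ runs over $2,\dots,p$, and a dot denotes the scalar product in this index. The overlaps with these patterns form the vectors
$$
x_\nu(\sigma)=\frac1N\sum_i\psi_{i\nu}S_\nu(\sigma_i).
$$
For each $\nu$ the matrix $(\psi^\mu_{i\nu})$ has independent signs as entries. Its norm is therefore at most $L\sqrt N$ with probability tending to one, where $L$ depends only on $\gamma$. On this event
$$
|x_\nu(\sigma)|\le L,\qquad \frac1N\sum_i(\psi_{i\nu}\cdot w)^2\le L^2|w|^2\qquad\text{for all }\sigma,w.\tag{5}
$$

### 3.1. Test vectors

We project $x_\nu$ on vectors built from the patterns. The construction is a cavity version [17] of Bolthausen's iteration [18]. Similar Hermite bases are used in [19].

Let $\zeta=(\zeta_{t\nu})_{t\ge1,\,\nu\le n}$ be independent standard Gaussians. The normalised products of Hermite polynomials form an orthonormal basis of $L^2(\zeta)$. Enumerate them as $P_1=1,P_2,\dots$ so that $P_t$ involves only variables $\zeta_{t'\nu}$ with $t'<t$. To do so, fix any list and take at each step its first admissible unused member.

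For a set $B$ of deleted sites and patterns, and for $\mu,j\notin B$, define recursively
$$
v^\mu_{t\nu}[B]=\frac1{\sqrt{Np}}\sum_{j\notin B}\psi^\mu_{j\nu}P_t\big(\zeta_j[B\cup\mu]\big),\qquad
\zeta_{j,t\nu}[B]=\sum_{\mu\notin B}\psi^\mu_{j\nu}\,v^\mu_{t\nu}[B\cup j].\tag{6}
$$
These variables do not depend on the deleted sites and patterns. We omit $B$ when it is empty.

**Lemma 1.** *For fixed $t,t',\nu,i$, the following quantities tend to zero in probability:*
$$
v_{t\nu}\cdot v_{t'\nu}-\delta_{tt'},\quad \max_\mu|v^\mu_{t\nu}|,\quad |v_{t\nu}-v_{t\nu}[i]|,\quad
\psi_{i\nu}\cdot v_{t\nu}-\zeta_{i,t\nu}-\sqrt\gamma\,P_t(\zeta_i).
$$

*Proof.* All sets $B$ have bounded size. Write $\partial_bX[B]=X[B]-X[B\cup b]$. Let $b_1,\dots,b_l\notin B$ be distinct indices, different from $\mu$ or $j$ respectively. We claim that for every $l\geq0$, in every $L^r$ with $r<\infty$,
$$
\partial_{b_1}\cdots\partial_{b_l}v^\mu_{t\nu}[B]=O(N^{-(l+1)/2}),\qquad
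\partial_{b_1}\cdots\partial_{b_l}\zeta_{j,t\nu}[B]=O(N^{-l/2}).\tag{7}
$$
We use induction on $t$. By the product rule and Hölder's inequality, the bound for $\zeta_j$ passes to polynomials in $\zeta_j$. In each sum in (6) the signs are independent of one another and of their coefficients. Khintchine's inequality therefore bounds the sum by the $\ell^2$ norm of the $L^r$ norms of the coefficients.

After $l$ differences, the coefficients in the first sum are $O(N^{-l/2})$. The exceptions are the at most $l$ terms with $j\in\{b_1,\dots,b_l\}$, which are $O(N^{-(l-1)/2})$. This gives the first bound, and the second follows from it in the same way. The second and third assertions of the lemma follow from (7).

Next suppose, for all $B$ and $j\ne j'$, that the coordinates of $(\zeta_j[B],\zeta_{j'}[B])$ of index less than $t$ converge to independent standard Gaussians. By (7) their moments converge too. For $t'\le t$, averaging over pattern $\mu$ gives
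$$
\mathbb E\,v^\mu_{t\nu}[B]\,v^\mu_{t'\nu}[B]=(\delta_{tt'}+o(1))/p .
$$
In the second moment of $v_{t\nu}[B]\cdot v_{t'\nu}[B]$, the diagonal terms contribute $O(1/N)$. In the term indexed by $\mu\ne\mu'$, delete $\mu'$ in the factors $v^\mu$ and $\mu$ in the factors $v^{\mu'}$. This costs $O(N^{-5/2})$. Averaging over the two patterns then gives
$$
p^{-2}\,\mathbb E\Big(\frac1N\sum_{j\notin B}(P_tP_{t'})(\zeta_j[B\cup\mu\cup\mu'])\Big)^2=p^{-2}(\delta_{tt'}+o(1)).
$$
Hence $v_{t\nu}[B]\cdot v_{t'\nu}[B]\to\delta_{tt'}$.

Up to $o(1)$, the variables $\zeta_j[B]$ and $\zeta_{j'}[B]$ are linear forms in $\psi_j$ and $\psi_{j'}$, with coefficients $v[B\cup j\cup j']$. The central limit theorem and the orthonormality of the $S_\nu$ now extend the hypothesis to index $t$. This proves the first assertion.

Finally,
$$
\psi_{i\nu}\cdot v_{t\nu}-\zeta_{i,t\nu}=\frac1{\sqrt{Np}}\sum_\mu P_t(\zeta_i[\mu])+\sum_\mu E^\mu,\qquad
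E^\mu=\frac1{\sqrt{Np}}\sum_{j\ne i}\psi^\mu_{i\nu}\psi^\mu_{j\nu}\,\partial_iP_t(\zeta_j[\mu]).
$$
The first term is $\sqrt\gamma P_t(\zeta_i)+o(1)$. As above, $E^\mu=O(N^{-1})$ and $\partial_{\mu'}E^\mu=O(N^{-3/2})$. The average of $E^{\mu'}$ over pattern $\mu'$ vanishes. Hence, for $\mu\ne\mu'$,
$$
\mathbb E[E^\mu E^{\mu'}]=\mathbb E[(\partial_{\mu'}E^\mu)E^{\mu'}]=O(N^{-5/2}).
$$
Thus $\sum_\mu E^\mu\to0$ in $L^2$. ∎

### 3.2. Localisation and removal of a site

Passing from zero temperature to $T$ changes $f_N$ by at most $Tk\ln2$. A valley at $T=0$ is therefore a valley at small $T>0$, and we may assume $\beta<\infty$.

Let $\langle\cdot\rangle$ be the Gibbs measure conditioned on $\pi_\sigma\in U$, and put
$$
\omega(\sigma)=\big(\pi_\sigma,\ (v_{t\nu}\cdot x_\nu(\sigma))_{t,\nu}\big).
$$
We metrise the product topology by a weighted sum $d\le1$ of truncated coordinate distances. The laws of $\omega$ under $\mathbb E\langle\cdot\rangle$ are tight. By (2), they converge along a subsequence to a law that gives positive mass to $\{\pi\in K\}$. Fix a point $\omega^*=(\pi,(c_{t\nu}))$ in its support with $\pi\in K$. Lemma 1 and Bessel's inequality give $\sum_tc_{t\nu}^2\le L^2$.

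Let $m'_\nu(\sigma)$, $x'_\nu(\sigma)$ and $\omega'(\sigma)$ be the overlaps and the vector $\omega$ computed without site 1, using $v_{t\nu}[1]$. Then $\sup_\sigma d(\omega,\omega')\to0$ in probability.

We need to force $\omega$ towards $\omega^*$ in a way that a single site does not notice. Define
$$
\varphi=e^{-\kappa^2d(\omega,\omega^*)},\qquad \Gamma(\cdot)=\frac{\langle\varphi\,\cdot\rangle}{\langle\varphi\rangle},\qquad W=\langle\varphi\rangle^{1/\kappa},\qquad \mathbb Q(\cdot)=\frac{\mathbb E[W\,\Gamma(\cdot)]}{\mathbb EW}.
$$
The joint law $\mathbb Q$ of patterns and state is invariant under permutations of the sites. Also $e^{-\kappa}\le W\le1$.

We let $\kappa\to\infty$ so slowly that each of the following holds outside an event of probability $o(e^{-\kappa})$: the bounds (5), each of the countably many limits in Lemma 1, and $\kappa^2\sup_\sigma d(\omega,\omega')\to0$. These events are negligible under $\mathbb Q$, and we discard them.

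For $\delta>0$,
$$
W\,\Gamma\big(d(\omega,\omega^*)>\delta\big)\le W\min\{1,e^{-\kappa^2\delta}/\langle\varphi\rangle\}\le e^{-\kappa\delta}.\tag{8}
$$
Jensen's inequality gives $\mathbb EW\ge e^{-\kappa\delta/2}\,\mathbb E\langle 1_{d(\omega,\omega^*)<\delta/2}\rangle$, and the last factor stays bounded away from zero. So $\omega\to\omega^*$ in $\mathbb Q$-probability.

Now write $-H=-H'+\ell$, where $H'$ does not involve site 1 and
$$
\ell=\sum_\nu J_\nu S_\nu(\sigma_1)\big(m'_\nu+\psi_{1\nu}\cdot x'_\nu\big).
$$
Define $\langle\cdot\rangle'$, $\Gamma'$ and $W'$ from $H'$ and $\omega'$, keeping the constraint $\pi_\sigma\in U$. They are measurable with respect to the $\sigma$-field $\mathcal F$ of the patterns at the other sites.

By (5) and Hoeffding's lemma, $\ell$ has bounded exponential moments given $\mathcal F$, uniformly in $\sigma$. By Jensen's inequality, the average of $e^{\beta\ell}$ under any $\mathcal F$-measurable law has bounded positive and negative conditional moments. Moreover,
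$$
\frac W{W'}=e^{o(1)}\Big(\frac{\Gamma'(e^{\beta\ell})}{\langle e^{\beta\ell}\rangle'}\Big)^{1/\kappa},\qquad
\Gamma(\sigma)=e^{o(1)}\,\widetilde\Gamma(\sigma),\qquad \widetilde\Gamma(\cdot):=\frac{\Gamma'(e^{\beta\ell}\,\cdot)}{\Gamma'(e^{\beta\ell})}.
$$
It follows that $\mathbb E|W-W'|=o(\mathbb EW')$. Hence $\mathbb Q$ is within $o(1)$, in total variation, of
$$
\widetilde{\mathbb Q}(\cdot)=\mathbb E[W'\,\widetilde\Gamma(\cdot)]/\mathbb EW'.
$$
Under $\widetilde{\mathbb Q}$ the patterns at site 1 are uniform and independent of $\mathcal F$.

The bound (8) also holds with primes, so $\Gamma'$ concentrates on $\omega'$ close to $\omega^*$. There the constraint does not restrict $\sigma_1$, because $U$ is open. Thus, up to $o(1)$, $\Gamma'$ is the product of the uniform law for $\sigma_1$ and a law $\rho$ for the other sites.

### 3.3. The response of a site

Fix $\tau$ and write $x'_\nu=\sum_{t\le\tau}c_{t\nu}v_{t\nu}[1]+x_\nu^\perp$. Under $\rho$, we have $x_\nu^\perp\cdot v_{t\nu}[1]\to0$ in probability for $t\le\tau$. Up to $o(1)$, the probability $\widetilde\Gamma(\sigma_1=g)$ is proportional to
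$$
\Lambda(g)\exp\Big(\beta\sum_\nu J_\nu S_\nu(g)\Big(m_\nu+\sum_{t\le\tau}c_{t\nu}\zeta_{1,t\nu}\Big)\Big),\qquad
\Lambda(g)=\rho\Big(e^{\beta\sum_\nu J_\nu S_\nu(g)\,\psi_{1\nu}\cdot x^\perp_\nu}\Big).\tag{9}
$$
The variables $\ln\Lambda(g)$ are tight. The law of $\Lambda$ is invariant under translations of $G$, as one sees by multiplying all $\xi_1^\mu$ by the same element.

We claim that $(\zeta_{1,t\nu})_{t\le\tau}$ is asymptotically standard Gaussian and independent of $\Lambda$. Uniformly in $N$, we can approximate $\Lambda$ in $L^2$ by an average over finitely many samples from $\rho$. Condition on $\mathcal F$ and on these samples. The joint characteristic function of the variables $\zeta_{1,t\nu}=\psi_{1\nu}\cdot v_{t\nu}[1]$ and $\psi_{1\nu}\cdot x^\perp_\nu$ is then
$$
\prod_\mu\Xi(a^\mu+b^\mu),\qquad \Xi(a)=\mathbb E\exp\Big(\mathrm i\sum_\nu a_\nu S_\nu(\xi)\Big).
$$
Here $a_\nu$ is a fixed linear combination of the $v_{t\nu}[1]$, and $b_\nu$ is one of the sampled $x_\nu^\perp$. Both have bounded norm, $\max_\mu|a^\mu|\to0$, and $a_\nu\cdot b_\nu\to0$.

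There are $O(\varepsilon^{-2})$ indices with $|b^\mu|>\varepsilon$, and in these factors $a^\mu$ can be dropped. In the others we use $\ln\Xi(a)=-|a|^2/2+O(|a|^3)$. The product becomes
$$
e^{-\sum_\nu|a_\nu|^2/2}\prod_\mu\Xi(b^\mu)+O(\varepsilon)+o(1),
$$
which proves the claim. The argument allows other patterns to be condensed.

Along a further subsequence, the law of $(\zeta_1,\sigma_1)$ under $\mathbb Q$ converges to that of a pair $(\zeta,\hat g)$, where the $\zeta_{t\nu}$ are independent standard Gaussians. By the claim, the law of $\hat g$ given $(\zeta_{t\nu})_{t\le\tau}$ is $\mathsf P_\tau(\cdot|u^\tau)$, where
$$
u^\tau_\nu=m_\nu+\sum_{t\le\tau}c_{t\nu}\zeta_{t\nu}.
$$
The kernel $\mathsf P_\tau$ is obtained by normalising (9) and averaging over a limit law of $\Lambda$.

These kernels are covariant and uniformly Lipschitz in $u$. The Arzelà–Ascoli theorem and martingale convergence give a covariant kernel $\mathsf P$ such that $\hat g$ has law $\mathsf P(\cdot|u)$ given $\zeta$, with $u=u^\infty$. We put $\gamma r_\nu=\sum_tc_{t\nu}^2$. By site symmetry, $\hat g$ has law $\pi$.

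### 3.4. The fixed-point equations

We have $v_{t\nu}\cdot x_\nu=N^{-1}\sum_iS_\nu(\sigma_i)\,\psi_{i\nu}\cdot v_{t\nu}$. Take the $\mathbb Q$-expectation on the site-symmetric event where (5) holds and $|v_{t\nu}|\le2$. By (5) the summands have bounded second moments, so Lemma 1 gives
$$
c_{t\nu}=\mathbb E\big[F_\nu(u)\big(\zeta_{t\nu}+\sqrt\gamma P_t(\zeta)\big)\big].
$$
Suppose $m_\nu\ne0$. If $r_\nu$ were zero, then $\zeta_{1\nu}$ would be independent of $u$, and the case $t=1$ would give $m_\nu=0$. So $r_\nu>0$. Gaussian conditioning on $u$ gives $\mathbb E[F_\nu\zeta_{t\nu}]=\chi_\nu c_{t\nu}$. Therefore
$$
(1-\chi_\nu)c_{t\nu}=\sqrt\gamma\,\mathbb E[F_\nu P_t],\qquad\text{in particular}\qquad(1-\chi_\nu)c_{1\nu}=\sqrt\gamma\,m_\nu.\tag{10}
$$
Parseval's identity yields $(1-\chi_\nu)^2r_\nu=q_\nu$. By (10), the remaining assertion $0\le\chi_\nu<1$ follows from
$$
m_\nu c_{1\nu}\ge\sqrt\gamma\,m_\nu^2.\tag{11}
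$$

To prove (11), let a bar denote truncation of each coordinate to $[-\varepsilon,\varepsilon]$. This affects $O(\varepsilon^{-2})$ coordinates of $x_\nu$, so $v_{1\nu}\cdot(x_\nu-\bar x_\nu)\to0$. Recall that $v_{1\nu}=(Np)^{-1/2}\sum_j\psi_{j\nu}$ and $x_\nu-x_\nu'=\psi_{1\nu}S_\nu(\sigma_1)/N$. Site symmetry and the bounded second moments under $\mathbb Q$ and $\widetilde{\mathbb Q}$ give
$$
\sqrt\gamma\,c_{1\nu}=\mathbb Q(\psi_{1\nu}\cdot\bar x_\nu)+o(1)=\gamma m_\nu+\widetilde{\mathbb Q}(\psi_{1\nu}\cdot\bar x'_\nu)+o(1).\tag{12}
$$

Regard $\widetilde\Gamma(\bar x'^\mu_\nu)$ as a function of $(\psi^\mu_{1\nu'})_{\nu'}\in[-1,1]^n$. On this cube the measure changes by a bounded factor. The second derivatives are therefore $O\big(\varepsilon\,\widetilde\Gamma(\sum_{\nu'}(x'^\mu_{\nu'})^2)\big)$, and their sum over $\mu$ is $O(\varepsilon)$.

By Taylor's formula and the orthonormality of the $S_\nu$, multiplication by $\psi^\mu_{1\nu}$ may be replaced in the expectation by differentiation in $\psi^\mu_{1\nu}$, with this total error. Returning to $\mathbb Q$, the last expectation in (12) equals
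$$
\beta J_\nu\,\mathbb Q\big(S_\nu(\sigma_1)V\big)+O(\varepsilon)+o(1),\qquad V=\big(\bar x_\nu-\Gamma(\bar x_\nu)\big)\cdot x_\nu .
$$
The variable $V$ is bounded and symmetric in the sites. So $S_\nu(\sigma_1)$ may be replaced by its site average, and then by $m_\nu$. Finally, $\Gamma(V)\ge0$, being a sum of covariances of a variable with a non-decreasing function of itself. Multiplying (12) by $m_\nu$ and letting $\varepsilon\to0$ proves (11), and with it Theorem 1. ∎

## 4. Results

To a network and signal-to-noise ratios $\lambda_\nu\ge0$ we associate the channel
$$
Y_\nu=\sqrt{\lambda_\nu}\,S_\nu(g)+z_\nu,\qquad \nu=1,\dots,n,\tag{13}
$$
with $g$ uniform on $G$. The capacity of a single coordinate, in bits, is
$$
C(\lambda)=1-\mathbb E\log_2\big(1+e^{-2\lambda-2\sqrt\lambda z}\big).
$$
It increases continuously from 0 to 1. For $\lambda>0$ it satisfies $C(\lambda)<\lambda/(2\ln2)$, with asymptotic equality as $\lambda\to0$ [20].

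For a character $S$ we write $Q_S=\mathbb E\big[\mathbb E(S(g)|Y)^2\big]$. This is non-decreasing in each $\lambda_\nu$, since the receiver can add noise.

### 4.1. An upper bound on the information content

**Theorem 2.** *Let $K$ be a valley of any network, at load $\gamma>0$ and temperature $T\ge0$. Then some $\pi\in K$ is the law of the error of a randomised decoder for a channel (13). The error is independent of the message, and*
$$
\gamma\lambda_\nu\le Q_{S_\nu}\le1\qquad\text{for all }\nu.\tag{14}
$$
*Consequently*
$$
I(K)\le\gamma\,C(1/\gamma)<\frac1{2\ln2}.
$$
*If every interaction involves at most $2w$ neurons, that is $|A_\nu|\le w$ for all $\nu$, then also*
$$
I(K)\le\frac{1-\frac12\mathbb P(z>\sqrt{3w})}{2\ln2}.
$$

*Proof.* Take $u$ and $\mathsf P$ from Theorem 1, and let $\hat g$ have law $\mathsf P(\cdot|u)$. Let $g$ be uniform and independent of $(u,\hat g)$.

Observing $(S_\nu(g)u_\nu)_\nu$ is equivalent to observing (13) with $\lambda_\nu=m_\nu^2/(\gamma r_\nu)$, where we set $\lambda_\nu=0$ if $m_\nu=0$. By covariance, $\mathsf P$ applied to this observation produces $g\hat g$. This is the required decoder.

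Also by covariance, $F_\nu$ evaluated at the observation equals $S_\nu(g)F_\nu(u)$. It has second moment $q_\nu$, and its product with $S_\nu(g)$ has mean $m_\nu$. The Cauchy–Schwarz inequality gives $m_\nu^2\le q_\nu Q_{S_\nu}$. Since (4) gives $r_\nu\ge q_\nu$ when $m_\nu\ne0$, we obtain (14).

Write $\mathcal I$ for mutual information. Data processing and the conditional independence of the $Y_\nu$ give
$$
D(\pi)=\mathcal I(g;g\hat g)\le\mathcal I(g;Y)\le\sum_\nu C(\lambda_\nu)\le nC(1/\gamma).
$$

For the last assertion, put $\eta=\mathbb P(z>\sqrt{3w})$. Call neuron $a$ *heavy* if $\sum_{\nu:a\in A_\nu}\lambda_\nu>3w$. By (14) there are at most $n/(3\gamma)\le n/(4\gamma\ln2)$ heavy neurons. Suppose that $yn$ of the sets $A_\nu$ contain only heavy neurons. Their outputs carry at most $\min(y,\frac12)\,n/(2\gamma\ln2)$ bits.

Every other $A_\nu$ contains a neuron that is not heavy. Even when all other neurons are revealed, its sign is misjudged with probability at least $\eta$. Hence $Q_{S_\nu}\le1-\eta$, and $\lambda_\nu\le(1-\eta)/\gamma$ by (14). Altogether,
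$$
2\ln2\cdot I(K)\le\min(y,\tfrac12)+(1-y)(1-\eta)\le1-\eta/2 .\qquad∎
$$

### 4.2. Loss of memory above the Shannon load

A *random network of rate* $R\in(0,1)$ has $k=\lfloor Rn\rfloor$ and independent uniform subsets $A_\nu$. A property holds for *typical* networks if its probability tends to one as $n\to\infty$. In particular, the $A_\nu$ are typically distinct and non-empty.

**Theorem 3.** *Let $R>C(1/\gamma)$. There is $\theta>0$ such that a typical network of rate $R$ has the following properties at load $\gamma$, for all strengths $J_\nu$ and all $T\ge0$.*

*(a) Every valley contains a law $\pi$ with $\pi(e)\le e^{-\theta n}$ and $|\sum_g\pi(g)g_a|\le e^{-\theta n}$ for every neuron $a$.*

*(b) If also $\gamma>1$, every valley contains the uniform law, and so has zero information content.*

*Proof.* We use the strong converse of the coding theorem. At signal-to-noise ratio $1/\gamma$, any code with $2^k$ messages and length at most $n$ is decoded correctly with probability at most $e^{-4\theta n}$, for some $\theta>0$ and all large $n$. Indeed, take $C(1/\gamma)<R'<R$. The probability is at most $2^{nR'-k}$ plus the probability that the information density exceeds $nR'$, and Chernoff's bound applies.

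(a) Take $\pi$ from Theorem 2. Since all $\lambda_\nu\le1/\gamma$, the bound on $\pi(e)$ follows. At ratio $1/\gamma$, Parseval's identity on $G$ gives
$$
2^{-k}\sum_SQ_S=\mathbb E\sum_g\mathbb P(g|Y)^2\le\mathbb E\max_g\mathbb P(g|Y)\le e^{-4\theta n}.\tag{15}
$$
The law of the network is invariant under automorphisms of $G$, and these act transitively on the non-trivial characters. So each non-trivial $Q_S$ has mean at most $e^{-4\theta n}$. By Markov's inequality, typically $Q_S\le e^{-2\theta n}$ for all $k$ characters $S(g)=g_a$. Now use $(\sum_g\pi(g)S(g))^2\le Q_S$.

(b) Give all coordinates the same ratio $\lambda\le1/\gamma$. Let $Q^-_\nu(\lambda)$ be $Q_{S_\nu}$ computed without $Y_\nu$. Since $S_\nu$ is uniform and independent of the other characters, (15) for length $n-1$ shows that typically $Q_\nu^-(\lambda)\le e^{-2\theta n}$ for all $\nu$ and all such $\lambda$.

For very small $\lambda$ we need another bound. By Jensen's inequality, the density of $(Y_{\nu'})_{\nu'\ne\nu}$ relative to pure noise is at least $e^{-n\lambda/2}$. A Gaussian integration then gives
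$$
Q^-_\nu(\lambda)\le e^{n\lambda/2}\,\mathbb E\Big[S_\nu(g)\exp\Big(\lambda\sum_{\nu'\ne\nu}S_{\nu'}(g)\Big)\Big]\le2(n\lambda)^2\qquad\text{if }n\lambda\le1,
$$
because the terms of order zero and one vanish. We use this for $\lambda\le n^{-3}$, and the exponential bound otherwise. This gives $Q_\nu^-(\lambda)\le2\lambda/n$ on $[0,1/\gamma]$.

For an unbiased sign, the mutual information in nats lies between $Q/2$ and $Q$. It is subadditive over conditionally independent observations, and $Y_\nu$ contributes at most $\lambda/2$. Hence
$$
Q_{S_\nu}\le\lambda+2Q^-_\nu(\lambda)\le(1+4/n)\lambda .
$$
Apply this with $\lambda=\max_\nu\lambda_\nu$, where the $\lambda_\nu$ come from Theorem 2. Monotonicity and (14) give $\gamma\lambda\le(1+4/n)\lambda$. For large $n$ this forces $\lambda=0$, and therefore $D(\pi)=0$. ∎

### 4.3. The phase diagram

We now take all $J_\nu=1$ and define
$$
R_c(\gamma,T)=1-\mathbb E\log_2\big(1+e^{-2b(1+\sqrt\gamma z)}\big),\qquad b=\frac1{\max(T,\gamma)}.\tag{16}
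$$
For $T\le\gamma$ this equals $C(1/\gamma)$. The same expression governs finite-temperature decoding of random codes [21].

As a function of $b$, the right-hand side is strictly concave. With $h=1+\sqrt\gamma z$, its derivative is proportional to $\mathbb E[h(1-\tanh bh)]$. This vanishes at $b=1/\gamma$, because the densities at $h$ and $-h$ have ratio $e^{2h/\gamma}$. So $R_c$ is non-increasing in $T$.

**Theorem 4.** *Fix $R\in(0,1)$, $\gamma>0$ and $T\ge0$, and let all $J_\nu=1$.*

*(a) Let $R<R_c(\gamma,T)$, and let $\varepsilon>0$ be sufficiently small. For a typical network, $\{\pi(e)\ge1-\varepsilon\}$ is a valley. With probability tending to one as $N\to\infty$, the barrier is present around all $p$ patterns simultaneously.*

*(b) In the situation of (a) there is $\delta_1>0$, independent of $n$ and $\varepsilon$, for which the following also holds with probability tending to one. Start from any state that differs from a pattern at no more than $\delta_1N$ sites. Change the state of one site at a time, always lowering $H$, until this is impossible. Then at most $\varepsilon N$ sites are wrong.*

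*(c) Let $R>R_c(\gamma,T)$. There is $\delta_0>0$, independent of $n$, such that a typical network has no valley contained in $\{\pi(e)\ge1-\delta_0\}$.*

We use two facts about the couplings. First, with probability tending to one, $\|M^\nu\|\le L'$ for a constant $L'$ depending only on $\gamma$. Second, random sign matrices have the restricted isometry property [22, Theorem 5.2]. In our notation it reads as follows.

> For each $\eta>0$ there is $\delta(\eta,\gamma)>0$ such that, with probability tending to one, every principal submatrix of $M^\nu$ with at most $\delta(\eta,\gamma)N$ rows has norm at most $\eta$.

Both facts are unaffected by the choice of the pattern that is transformed to $e$. Let $h_i(\sigma)\in\mathbb R^n$ be the local field, with components $\sum_jM^\nu_{ij}S_\nu(\sigma_j)$. Let $h_i$ be its value in the state $\mathbf e=(e,\dots,e)$, and put $\mathbf h=(1+\sqrt\gamma z_\nu)_\nu$.

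**Lemma 2.** *For a fixed network and a Lipschitz function $\phi$, the average $N^{-1}\sum_i\phi(h_i)$ converges in probability to $\mathbb E\phi(\mathbf h)$, uniformly over the $p$ choices of the pattern.*

*Proof.* Fix $\eta>0$. Divide the sites into a fixed number of nearly equal blocks, each of size at most $\min(\eta,\delta(\eta,\gamma))N$. For $i$ in a block $B$,
$$
h_{i\nu}=1-\frac{|B|}N+\sum_{\mu\ge2}\psi^\mu_{i\nu}w^\mu_\nu+\sum_{j\in B}M^\nu_{ij},\qquad w^\mu_\nu=\frac1N\sum_{j\notin B}\psi^\mu_{j\nu}.
$$
By restricted isometry, the last term has mean square at most $\eta^2$ over the block. Dropping it changes the average of $\phi$ by $O(\eta)$.

By the inequalities of Hoeffding and Bernstein, with probability $1-o(1/N)$ we have $|w_\nu|^2=\gamma(1-|B|/N)+o(1)$ and $\max_\mu|w_\nu^\mu|\le N^{-1/4}$. Given the sites outside $B$, the remaining fields are independent, identically distributed and sub-Gaussian. By the central limit theorem, the mean of $\phi$ is $\mathbb E\phi(\mathbf h)+O(\eta)+o(1)$.

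A fourth-moment bound shows that the block average deviates from this mean by more than $\eta$ with probability $O(N^{-2})$. A union bound over blocks and patterns completes the proof. ∎

*Proof of Theorem 4.* Dots now denote scalar products in $\nu$. Put $\Delta_\nu(g)=(1-S_\nu(g))/2$. In a random network the vectors $\Delta(g)$, $g\ne e$, are uniform on $\{0,1\}^n$ and pairwise independent. Since $R<1$, a union bound gives $\theta>0$ such that typically each has at least $\theta n\ge1$ non-zero entries. Define
$$
Z(h)=\sum_{g\in G}e^{-2b\,\Delta(g)\cdot h}\ge1 .
$$

(a) Choose $\eta>0$ so small that (16) still exceeds $R$ when $1+\sqrt\gamma z$ is replaced by $1-3\eta+\sqrt\gamma z$. Put $\delta=\delta(\eta,\gamma)$ and take $\varepsilon<\delta$. Let $\phi(h)=\ln Z(h-3\eta\mathbf 1)$.

By Jensen's inequality, the network average of $\phi(h)$ is at most $\ln(1+X)$, where
$$
X=2^k\prod_\nu\tfrac12\big(1+e^{-2b(h_\nu-3\eta)}\big).
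$$
We have $\ln(1+X)\le X^s/s$ for $0<s\le1$. At $h=\mathbf h$, the choice of $\eta$ makes $\mathbb EX^s$ exponentially small in $n$ when $s$ is small. So for a typical network, Lemma 2 gives
$$
\frac1N\sum_i\phi(h_i)\le\eta b\varepsilon\tag{17}
$$
for all patterns, with probability tending to one.

Let $\sigma$ have at most $\delta N$ wrong sites. Write $\Delta_i=\Delta(\sigma_i)$ and $\|\Delta\|=\sum_{i,\nu}\Delta_{i\nu}$. Expanding (1) and using restricted isometry,
$$
\begin{aligned}
H(\sigma)-H(\mathbf e)&=2\sum_i\Delta_i\cdot h_i-2\sum_{\nu,i,j}M^\nu_{ij}\Delta_{i\nu}\Delta_{j\nu}\\
&\ge 2\sum_i\Delta_i\cdot(h_i-3\eta\mathbf 1)+4\eta\|\Delta\| .
\end{aligned}\tag{18}
$$
Take $K=\{\pi(e)\ge1-\varepsilon\}$ and $U=\{\pi(e)>1-\delta\}$. On $U\setminus K$ we have $\|\Delta\|\ge\varepsilon N$. The other term in (18) is a sum over sites. Since $\beta\ge b$, its partition function is at most $\prod_ie^{\beta\phi(h_i)/b}$. Thus, also at $T=0$,
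$$
f_N(U\setminus K)\ge H(\mathbf e)/N+3\eta\varepsilon\ge f_N(K)+3\eta\varepsilon .
$$

(b) By the definition of $\phi$ and (17),
$$
2\sum_i\Delta_i\cdot(h_i-3\eta\mathbf 1)\ge-\eta\varepsilon N.\tag{19}
$$
So by (18), every state with exactly $\lfloor\delta N\rfloor$ wrong sites has $H-H(\mathbf e)\ge2\eta\theta\delta\,nN$. The initial state has $H-H(\mathbf e)\le4L'\sqrt{\delta_1}\,nN$. Choose $\delta_1<\delta$ with $2L'\sqrt{\delta_1}<\eta\theta\delta$. Then the descent never reaches $\lfloor\delta N\rfloor$ wrong sites.

In the final state, resetting a site to $e$ does not lower $H$. Hence $\Delta_i\cdot h_i(\sigma)\le0$ for all $i$. Summing and using restricted isometry gives $\sum_i\Delta_i\cdot(h_i-2\eta\mathbf 1)\le0$. Together with (19), this yields $\|\Delta\|\le\varepsilon N/2$.

(c) For $T\le\gamma$ this follows from Theorem 3(a). Let $T>\gamma$, so that $b=\beta<1/\gamma$.

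Consider the product law on $\{0,1\}^n$ proportional to $e^{-2b\Delta\cdot\mathbf h}$. Under it, $\Delta\cdot\mathbf h/n$ converges in probability to $\frac12\mathbb E[h(1-\tanh bh)]>0$. Given $\mathbf h$, the variables
$$
1_{\Delta(g)\cdot\mathbf h\ge0}\;e^{-2b\Delta(g)\cdot\mathbf h},\qquad g\neq e,
$$
lie in $[0,1]$ and are pairwise independent. By the preceding observation and the law of large numbers, their means add up to $2^{n(R-R_c+o(1))}$. Chebyshev's inequality gives $\theta'>0$ such that a typical network satisfies
$$
\mathbb P\big(\ln Z(\mathbf h)>\theta'n+1\big)\ge\tfrac78 .
$$
By Lemma 2, with probability tending to one, at least three quarters of the sites have $\ln Z(h_i)\ge\theta'n$.

If $\sigma$ has at most $\delta_0N$ wrong sites, then $\sum_i|h_i(\sigma)-h_i|^2\le4L'^2\delta_0nN$. So for at least three quarters of the sites,
$$
|\ln Z(h_i(\sigma))-\ln Z(h_i)|\le8bL'\sqrt{\delta_0}\,n .
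$$
Choose $\delta_0<\frac14$ with $8bL'\sqrt{\delta_0}\le\theta'/2$. For large $n$, every such $\sigma$ then has $Z(h_i(\sigma))\ge2$ on at least half of the sites.

Suppose $K\subset\{\pi(e)\ge1-\delta_0\}$ is a valley. On the event in (2), the Gibbs measure conditioned on $U$ gives mass $1-o(1)$ to $K$. There the constraint does not restrict a single site. So $\sigma_i=e$ has conditional probability $1/Z(h_i(\sigma))$ given the other sites. The mean of $\pi_\sigma(e)$ is therefore at most $\frac34+o(1)$, a contradiction. ∎

**Corollary.** *For every $\gamma>0$, the supremum of $I(K)$ over all networks, temperatures and valleys at load $\gamma$ is*
$$
\gamma\,C(1/\gamma).
$$
*It is approached by random networks with all $J_\nu=1$, at any $T\le\gamma$. The supremum over all loads is $1/(2\ln2)$, and it cannot be approached with interactions of bounded order.*

*Proof.* The upper bounds are those of Theorem 2. For $R<C(1/\gamma)$, the valley of Theorem 4(a) has $D(\pi)\ge(1-\varepsilon)k-1$, and all its neuron overlaps are at least $1-2\varepsilon$. Let $n\to\infty$, then $\varepsilon\to0$, and then $R\to C(1/\gamma)$. Finally, $\gamma C(1/\gamma)\to1/(2\ln2)$ as $\gamma\to\infty$. ∎

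## 5. Concluding remarks

The gain found in [1] has an exact limit. In the limit of many neuron types, random networks of rate $R$ with equal couplings retrieve accurately at zero temperature up to the capacity
$$
\alpha_c(R)=\frac{R}{C^{-1}(R)} .
$$
Numerically, this is about $0.39$ at the rate $2/3$ of the original ATNN, $0.48$ at rate $1/2$ and $0.60$ at rate $1/4$. It tends to $1/(2\ln2)$ as $R\to0$. The limiting information content is about six times the replica value for the Hopfield model.

In the same limit, the boundary of accurate retrieval is $R=R_c(\gamma,T)$. It is vertical up to the temperature $1/C^{-1}(R)$ and has no re-entrance. For rates below $C(1)\approx0.49$, Theorem 3 shows that beyond the Shannon load no valley carries any information.

The upper bound concerns states protected by an extensive barrier. It makes no assertion about configurations that are only stable against single changes. It is also not expected to be sharp for a fixed small network. For the three-coupling model of [1], Theorem 1 shows that replica-symmetry breaking enters the fixed-point equations only through the kernel $\mathsf P$. We have not determined that kernel, nor the exact capacity of that model.
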